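\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\h{\mathfrak{h}}
\def\s{\sigma}
\def\e{\epsilon}
\def\d{{\rm d}}
\def\law{\stackrel{\rm law}{=}}
\def\pf{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{A Faber--Krahn Inequality and a Factorization Formula
for KPZ Growth with General Initial Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the fluctuations produced by different deterministic initial
conditions in the one-dimensional KPZ class. For the totally asymmetric
exclusion process, sorting the two halves of the initial height profile
stochastically increases the current through the origin at each time.
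In the scaling limit this becomes a Faber--Krahn inequality: replacing
$h_0(x)-x^2$ by its symmetric decreasing rearrangement stochastically
lowers the KPZ fixed point at the origin at time one. For continuous
$h_0$ of at most linear growth, equality holds only if the rearrangement
is a translation. For the stochastic heat equation, the corresponding
inequality holds in convex order. We also prove an identity for every
particle--hole symmetric initial condition with one particle of rate $1/2$
at its center. The current at a fixed time is distributed as the minimum
of the currents of two independent half-line processes with injection rate
$1/2$. The squared GOE law arises from the simplest case of this identity.
\end{abstract}

\noindent
[Keywords: exclusion process, KPZ equation, rearrangement, random matrices]

\newpage

In the totally asymmetric simple exclusion process (TASEP), particles on
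$\Z$ jump to the right at rate one whenever the target site is empty.
It is a basic model of the Kardar--Parisi--Zhang (KPZ) class \cite{KPZ},
in which the law of the fluctuations depends on the initial condition
even at large times.

Johansson \cite{J2000} expressed the current for the step initial condition
through the Laguerre unitary ensemble. Nagao and Sasamoto \cite{NS} found a
modified ensemble for an arbitrary configuration of $N$ particles. For a
uniform density on the negative sites, they obtained at a critical position
the square ${\cal F}_1^2$ of the GOE Tracy--Widom distribution, in accordance
with \cite{BR2000,PS}. The scaling limit for general initial data is now
known to be the KPZ fixed point \cite{MQR}. Its height at the origin at time
one has the law of
\begin{equation}
\label{var}
 \h[h_0]=\sup_{x\in\R}\,\bigl(h_0(x)-x^2+\A(x)\bigr),
\end{equation}
where $h_0$ is the initial profile and $\A$ is the stationary Airy$_2$
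process \cite{PSAiry,CLW,MQR}. A half-space theory has also been developed
\cite{SI,BBCS,Zhang,DZ}.

These works describe the law for each initial condition separately.
They say little about how the laws for different initial conditions are
related, apart from the evident monotonicity in $h_0$. One would like to
know which shapes grow most slowly, and whether the square in
${\cal F}_1^2$ is an accident of one initial condition.

In this paper we address both questions by placing a mirror at the point of
observation. For an arbitrary initial condition, the two sides of the mirror
can be sorted, and this changes the current monotonically
(Theorem \ref{sort}). In the continuum every point can serve as a mirror.
We thus obtain rearrangement inequalities for the KPZ fixed point
(Theorem \ref{FK}) and for the KPZ equation at every time
(Theorem \ref{SHE}). The latter needs no formula for the distribution.
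For a symmetric initial condition with one slow particle, the two sides can
be replaced by two independent half-line systems (Theorems \ref{factor} and
\ref{fold}). The square therefore persists for all such initial conditions.

Several ideas are borrowed. Symmetrization by repeated reflections is the
method of polarization \cite{BS}. Lemma \ref{cluster} is an instance of the
Edwards--Sokal coupling \cite{ES}, in the form of Sheffield's cluster
swapping \cite{Sheffield}. The closest inequalities known to us are the
log-concavity and association results of \cite{BKM}, and the rearrangement
of the noise in a weak-noise variational problem in \cite{GLT}. For the
step configuration, Theorem \ref{factor} follows from work of Baik and Rains
\cite{BR2001} and of Forrester and Rains \cite{FR}. The passage from a
squared Pfaffian to a determinant in Lemma \ref{inter} has counterparts for
lozenge tilings \cite{CK,Byun}. A different identity between full-space and
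half-space models, for particular boundary shapes, is due to Barraquand and
Wang \cite{BW}.

\medskip
Our starting point is the Robinson--Schensted--Knuth (RSK) correspondence
and two of its variants. Let $Y$ be a Young diagram with cells $(i,j)$,
$i,j\geq1$. We write $u\to v$, and call this an edge, if $u,v\in Y$ and
$v-u$ is $(1,0)$ or $(0,1)$. An array $T$ on $Y$ is {\em increasing} if
$T\geq0$ and $T_u\leq T_v$ on all edges. Diagonal $d$ consists of the cells
with $j-i=d$, and $\s_d(T)$ is the sum of $T$ over it. The last cell of each
diagonal is a {\em border cell}. For an array $w$, put
\begin{equation}
 G(v)=\max_{\pi}\sum_{u\in\pi}w_u,\qquad
 Z(v)=\sum_{\pi}\prod_{u\in\pi}w_u,
\end{equation}
where $\pi$ runs over the directed paths from $(1,1)$ to $v$. Let $L(i,j)$
be the greatest length of a sequence of cells in $[1,i]\times[1,j]$ which
increases strictly in both coordinates and on which $w\neq0$.
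We use the following known facts.

\begin{proposition}
\label{RSK}
There are bijections $w\mapsto T$ with the properties below, where $(i,j)$
is any border cell of $Y$.

(a) {\rm (RSK \cite{Pak,Kr,BZ})} From nonnegative real arrays to increasing
arrays, with $T_{ij}=G(i,j)$ and
\begin{equation}
\label{sums}
 \s_{j-i}(T)=\sum_{k\leq i,\ l\leq j}w_{kl}.
\end{equation}
This map is piecewise linear and homogeneous, is bijective on integer arrays,
and commutes with transposition. Hence it preserves Lebesgue measure, and so
does its restriction to symmetric arrays.

(b) {\rm (Burge correspondence \cite[Section 4]{Kr})} From nonnegative
integer arrays to increasing integer arrays, such that (\ref{sums}) holds
and diagonal $j-i$ of $T$ has exactly $L(i,j)$ nonzero entries.

(c) {\rm (Geometric RSK \cite{OSZ,NZ})} From positive arrays to real arrays,
such that $T_{ij}=\log Z(i,j)$, (\ref{sums}) holds with $\log w$ in place of
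$w$, the map $\log w\mapsto T$ preserves Lebesgue measure, and
\begin{equation}
 \sum_{v\in Y}\frac1{w_v}={\rm e}^{-T_{11}}+\sum_{u\to v}{\rm e}^{T_u-T_v}.
\end{equation}
\end{proposition}

From now on $Y$ is symmetric under the transposition $v\mapsto\bar v$, and
its main diagonal has $\ell$ cells. By (\ref{sums}), the sum of $w$ over a
column $j>\ell$ of length $m$ is $\s_d-\s_{d-1}$ with $d=j-m\geq1$. Let
${\cal D}$ be the set of these $d$. Treating the rows $i>\ell$ likewise,
we get
\begin{equation}
\label{total}
 \sum_{v\in Y}w_v=\s_0+\sum_{d\in{\cal D}}(\s_d-\s_{d-1})
 +\sum_{d\in{\cal D}}(\s_{-d}-\s_{-d+1}).
\end{equation}
Take the $w_v$ independent: exponential with rate one in (a), geometric with
$\P[w_v=k]=p(1-p)^k$ in (b), and inverse gamma with density proportional to
$w^{-\theta-1}{\rm e}^{-1/w}$ in (c). By Proposition \ref{RSK} and
(\ref{total}), the density (or mass function) of $T$ has in each case the form
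\begin{equation}
\label{gibbs}
 \prod_{v\in Y}\rho_v(T_v)\prod_{u\to v}\kappa(T_v-T_u),
 \qquad \rho_v=\rho_{\bar v},
\end{equation}
with $\kappa$ log-concave. Indeed $\kappa={\bf 1}_{[0,\infty)}$ in (a) and
(b), and $\kappa(z)=\exp(-{\rm e}^{-z})$ in (c).

Call $v=(i,j)$ an {\em upper cell} if $i<j$. For such $v$ let
\begin{equation}
 M_v=\max(T_v,T_{\bar v}),\qquad m_v=\min(T_v,T_{\bar v}),
\end{equation}
and let $s_v=\pm1$ be the sign of $T_v-T_{\bar v}$. In case of a tie, $s_v$
is chosen by an independent fair coin.

\begin{lemma}
\label{cluster}
Let $T$ have the law (\ref{gibbs}). On a larger probability space there is a
random set of edges between upper cells, called bonds, with the following
property. Given the main diagonal of $T$, all $M_v$ and $m_v$, and the bonds,
the sign $s_v$ is constant on each connected cluster, and the signs of the
clusters are independent and uniform. If $\kappa={\bf 1}_{[0,\infty)}$, every
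edge $u\to v$ between upper cells with $m_v<M_u$ is a bond.
\end{lemma}

\pf
Condition on the main diagonal and on all $M_v$ and $m_v$. The product of the
factors $\rho_v$ does not depend on the signs. Neither does the contribution
of an edge meeting the main diagonal, taken together with its mirror image.
An edge $u\to v$ between upper cells and its mirror image contribute
\begin{align}
 a&=\kappa(M_v-M_u)\,\kappa(m_v-m_u) &&\text{if } s_u=s_v,\notag\\
 b&=\kappa(M_v-m_u)\,\kappa(m_v-M_u) &&\text{if } s_u\neq s_v.
\end{align}
The two arguments in $a$ lie between those in $b$ and have the same sum.
Hence $a\geq b$ by log-concavity. Write the contribution as
$b+(a-b){\bf 1}[s_u=s_v]$ and expand the product over the edges. Each term is
nonnegative, and we declare its bonds to be the edges at which the second
summand is chosen. As a function of the signs, the term is a multiple of the
indicator that they are constant on clusters. This proves the first claim.
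The last claim holds because $b=0$ on such an edge. \qed

\medskip
For $f:Y\to[-\infty,\infty)$ define the sorted function $f^+$ by
\begin{equation}
 f^+_v=\max(f_v,f_{\bar v}),\qquad f^+_{\bar v}=\min(f_v,f_{\bar v})
\end{equation}
for upper cells $v$, and by $f^+=f$ on the main diagonal.

\begin{proposition}
\label{mirror}
Let $T$ have the law (\ref{gibbs}). For all $r\in\R$ and all convex
$\Phi:[0,\infty)\to[0,\infty)$,
\begin{align}
\label{m1}
 \P\bigl[\max_v\,(T_v+f_v)\leq r\bigr]
 &\leq\P\bigl[\max_v\,(T_v+f^+_v)\leq r\bigr],\\
\label{m2}
 \E\,\Phi\Bigl(\sum_v{\rm e}^{T_v+f_v}\Bigr)
 &\leq\E\,\Phi\Bigl(\sum_v{\rm e}^{T_v+f^+_v}\Bigr).
\end{align}
\end{proposition}

\pf
We condition as in Lemma \ref{cluster}. For upper cells, put $\e_v=1$ if
$f_v\geq f_{\bar v}$ and $\e_v=-1$ otherwise. The unordered pair
$\{T_v+f_v,\,T_{\bar v}+f_{\bar v}\}$ equals
\begin{align}
 &\{M_v+f_v^+,\ m_v+f^+_{\bar v}\} &&\text{if } \e_vs_v=1,\notag\\
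 &\{M_v+f^+_{\bar v},\ m_v+f_v^+\} &&\text{if } \e_vs_v=-1.
\end{align}
Passing from $f$ to $f^+$ thus amounts to setting all $\e_v$ equal to $1$.

The largest of the four numbers is $M_v+f_v^+$. If a member of some second
pair, or a term on the main diagonal, exceeds $r$, then both events in
(\ref{m1}) are impossible. Otherwise the event on the left is that
$\e_vs_v=-1$ for all $v$ in
\begin{equation}
 I=\{v\text{ upper}:\ M_v+f_v^+>r\}.
\end{equation}
Suppose that $k$ clusters meet $I$. The conditional probability is $2^{-k}$
if $\e$ is constant on the intersection of $I$ with each cluster, and zero
if not. For $f^+$ it is always $2^{-k}$. This proves (\ref{m1}), and shows
that the difference of its two sides is
\begin{equation}
\label{gap}
 \P\left[\begin{array}{c}
 \max_v(T_v+f_v^+)\leq r,\text{ and some cluster}\\
 \text{contains } u,v\in I\text{ with }\e_u\neq\e_v
 \end{array}\right].
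\end{equation}

Next, with $c_v=\frac12({\rm e}^{M_v}-{\rm e}^{m_v})
({\rm e}^{f^+_v}-{\rm e}^{f^+_{\bar v}})\geq0$, we have
\begin{equation}
 \sum_v{\rm e}^{T_v+f_v}=c+\sum_{C}s_C\sum_{v\in C}\e_vc_v .
\end{equation}
Here $C$ runs over the clusters, $s_C$ is the sign of $C$, and
$c\geq\sum_v c_v$ depends neither on $s$ nor on $\e$. The expression
$\Phi(y+z)+\Phi(y-z)$ is nondecreasing in $|z|$. Replacing
$\sum_{v\in C}\e_vc_v$ by $\sum_{v\in C}c_v$, one cluster at a time,
therefore cannot decrease the conditional expectation. \qed

\medskip
We now apply this to TASEP. Encode a configuration by a height function
$h:\Z\to\Z$ with $h(0)=0$, with a step down for each particle and a step up
for each hole. A jump raises a local minimum by two. The current $N_t(h)$ is
half the height at the origin at time $t$. The sorted initial condition is
the height function
\begin{equation}
 h^{\rm sort}(x)=\begin{cases}
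 \min(h(x),h(-x)), & x\geq0,\\
 \max(h(x),h(-x)), & x<0.
 \end{cases}
\end{equation}

\begin{theorem}
\label{sort}
For every deterministic initial condition $h$, every $t>0$ and every
$n\geq1$,
\begin{equation}
 \P[N_t(h)\geq n]\leq\P[N_t(h^{\rm sort})\geq n].
\end{equation}
\end{theorem}

\pf
For the height at the origin to reach $2n$, the height at $d$ must reach
$2n-|d|$. Read backwards in time, the required jumps form a Young diagram
$\lambda$ with $\bigl(n-(h(d)+|d|)/2\bigr)_+$ cells on diagonal $d$.
The usual last passage representation gives
\begin{equation}
\label{lpp}
 \P[N_t(h)\geq n]=\P[G(v)\leq t\text{ for all }v\in\lambda]
 =\P[\lambda\subset\Lambda_t].
\end{equation}
Here the weights are exponential, and $\Lambda_t$ is the diagram of the jumps
made up to time $t$ from the step initial condition $|x|$. The diagram
$\lambda^+$ of $h^{\rm sort}$ agrees with $\lambda\cup\bar\lambda$ on the
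diagonals $d\geq0$ and with $\lambda\cap\bar\lambda$ on the others. If
$\lambda$ is infinite then (\ref{lpp}) vanishes, so we assume it is finite.

Apply Proposition \ref{RSK}(b) on $Y=\{i+j\leq2\lfloor t/p\rfloor\}$ with
geometric weights, and put $W(i,j)=i+j-2L(i,j)$. Then $W=|j-i|$ when $ij=0$,
and the definition of $L$ gives
\begin{equation}
 W(i,j)=\begin{cases}
 W(i-1,j-1), & w_{ij}\neq0,\\
 1+\min\bigl(W(i-1,j),W(i,j-1)\bigr), & w_{ij}=0.
 \end{cases}
\end{equation}
Regard $j-i$ as position and $i+j$ as time. Then $W$ is the height function
of a discrete time TASEP with the step initial condition. Even and odd
positions are updated alternately, and a local minimum is raised with
probability $p$. If $(i,j)$ is the border cell on diagonal $d$, the number of
jumps made at $d$ is
\begin{equation}
 \tfrac12\bigl(W(i,j)-|d|\bigr)=\min(i,j)-L(i,j),
\end{equation}
which is the number of zeros of $T$ on that diagonal. So the zero set of $T$
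is the diagram of the jumps of this process.

Now use (\ref{m1}) with $r=0$, taking $f=0$ on $\lambda$ and $f=-\infty$
elsewhere. It gives $\P[T=0\text{ on }\lambda]\leq\P[T=0\text{ on }\lambda^+]$.
These events involve the jump attempts at finitely many positions. As $p\to0$
the attempts converge to independent Poisson clocks on $[0,t]$, and we obtain
$\P[\lambda\subset\Lambda_t]\leq\P[\lambda^+\subset\Lambda_t]$. \qed

\medskip
Sorting has no effect on a symmetric initial condition. In that case there
is an identity, for which we need a second lemma. For increasing
$\ell$-tuples we write $y\prec x$ if
$y_1<x_1<y_2<\cdots<y_\ell<x_\ell$.

\begin{lemma}
\label{inter}
Let $\varphi_1,\ldots,\varphi_\ell$ be integrable functions and
$D(x)=\det[\varphi_j(x_k)]_{j,k=1}^\ell$. Then
\begin{equation}
\label{square}
 \iint_{y\prec x}D(x)D(y)\,\d x\,\d y
 =2^{-\ell}\Bigl(\int_{x_1<\cdots<x_\ell}D(x)\,\d x\Bigr)^2 .
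\end{equation}
\end{lemma}

\pf
For almost all increasing tuples, the indicator of $y\prec x$ equals
$\det[{\bf 1}(y_k<x_j)]$. Also $2\cdot{\bf 1}(y<x)={\rm sgn}(x-y)+1$ for
$x\neq y$. Two applications of Andr\'eief's identity turn the left hand side
of (\ref{square}) into $2^{-\ell}\det(Q+bb^{\sf T})$, where
\begin{equation}
 Q_{jk}=\iint{\rm sgn}(x-y)\varphi_j(x)\varphi_k(y)\,\d x\,\d y,\qquad
 b_j=\int\varphi_j .
\end{equation}
We have $\det(Q+bb^{\sf T})=\det Q+b^{\sf T}({\rm adj}\,Q)\,b$, and $Q$ is
antisymmetric. For even $\ell$ the second term vanishes, which leaves
$({\rm Pf}\,Q)^2$. For odd $\ell$ the first term vanishes, and the second is
the squared Pfaffian of $Q$ bordered by $b$ and $-b^{\sf T}$. By de Bruijn's
formula \cite{dB}, the Pfaffian in each case equals the integral on the right
of (\ref{square}), up to sign. \qed

\medskip
We associate two last passage models with $Y$. The half-space model lives on
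$S=\{(i,j)\in Y: i\leq j\}$. Its weights are independent exponentials, with
rate $1/2$ on the main diagonal and rate one elsewhere. Its paths stay in
$S$, and its passage times are denoted by $G^{\rm h}$. The full-space model
lives on the diagram $\widehat Y$ obtained from $Y$ by inserting a column of
length $\ell$ after column $\ell$. The rates are $1/2$ in the new column and
one elsewhere, and the passage times are denoted by $\widehat G$.

\begin{proposition}
\label{two}
Let $G_1^{\rm h}$ and $G_2^{\rm h}$ be independent copies of $G^{\rm h}$.
Jointly over all border cells $(i,j)$ of $Y$ with $i\leq j$,
\begin{equation}
\label{twoeq}
 \max\bigl(\widehat G(i,j+1),\widehat G(j,i)\bigr)\law
 \max\bigl(G_1^{\rm h}(i,j),G_2^{\rm h}(i,j)\bigr).
\end{equation}
\end{proposition}

\pf
Extend the half-space weights symmetrically to $Y$. Their density is
proportional to $\exp(-\frac12\sum_{v\in Y}w_v)$. The passage times do not
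change, since a path can be folded into $S$. Apply
Proposition \ref{RSK}(a), and let $U$ be the restriction of the image to $S$.
Then $U=G^{\rm h}$ at border cells. By (\ref{total}), the density of $U$ on
increasing arrays is proportional to ${\rm e}^{-{\cal E}(U)}$, where
\begin{equation}
 {\cal E}(U)=\tfrac12\s_0(U)+\sum_{d\in{\cal D}}\bigl(\s_d(U)-\s_{d-1}(U)\bigr).
\end{equation}

Next let $T$ be the RSK image of the weights on $\widehat Y$. Cut it into two
arrays on $S$ by setting $U_{ij}=T_{i,j+1}$ and $V_{ij}=T_{ji}$. Let $x$ and
$y$ be their main diagonals. Up to a null set, $T$ is increasing exactly when
$U$ and $V$ are increasing and $y\prec x$. By (\ref{sums}), the weights in the
$\ell\times\ell$ square add up to $\s_0(V)$, and those in the new column add
up to $\s_0(U)-\s_0(V)$. The remaining columns and rows are treated as in
(\ref{total}). The sum of all weights, multiplied by their rates, is therefore
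${\cal E}(U)+{\cal E}(V)$. So the full-space model consists of two independent
half-space arrays $U$ and $V$, conditioned on $y\prec x$.

Both sides of (\ref{twoeq}) are the largest element of the union of the
entries of $U$ and $V$ on diagonal $j-i$. It remains to show that, for
independent $U$ and $V$, the family of these unions is independent of the
event $y\prec x$.

Take bounded functions $\vartheta_d$ with compact support in $[0,\infty)$,
and put $\Theta(U)=\prod_{(i,j)\in S}\vartheta_{j-i}(U_{ij})$. We claim that
integrating $\Theta(U){\rm e}^{-{\cal E}(U)}$ over the off-diagonal entries
gives a function $D(x)$ as in Lemma \ref{inter}. The integrand is a product
of functions of one entry, and the function is the same along each diagonal.
We integrate inwards, starting from the outermost diagonal, which has one
cell. Suppose that we have reached $\det[\psi_j(z'_k)]$ in the entries $z'$ of
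diagonal $d+1$. Let $z_1<\cdots<z_q$ be the entries of diagonal $d$, and put
$z_{q+1}=\infty$. There are $q$ or $q-1$ entries $z'_k$, subject only to
$z_k\leq z_k'\leq z_{k+1}$. Integration gives
\begin{equation}
 \det\Bigl[\int_{z_k}^{z_{k+1}}\psi_j\Bigr]=\pm\det[\Psi_j(z_k)]_{j,k=1}^q,
 \qquad \Psi_j(z)=\int_z^\infty\psi_j,
\end{equation}
where we set $\Psi_q=1$ if there are only $q-1$ entries. The factors belonging
to diagonal $d$ are then absorbed into the $\Psi_j$, which makes them bounded
and compactly supported. This proves the claim.

Lemma \ref{inter} now yields
\begin{equation}
 \E\bigl[\Theta(U)\Theta(V)\,{\bf 1}(y\prec x)\bigr]
 =2^{-\ell}\,\E[\Theta(U)\Theta(V)].
\end{equation}
The integrals of such products determine a measure on the family of unions,
because tensor powers span the symmetric tensors. Hence the event $y\prec x$
has conditional probability $2^{-\ell}$ given the unions. \qed

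\medskip
The argument has a counterpart for random matrices. Start two independent
Brownian motions on $\ell\times\ell$ Hermitian matrices from independent GOE
matrices. The Karlin--McGregor formula again produces a determinant $D(x)$.
So the union of the two spectra, as a process in time, is independent of the
event that the initial spectra interlace. At time zero this is the
superposition relation of \cite{FR}.

We can now state the factorization for TASEP. Fix any configuration
$\eta\in\{0,1\}^{\{1,2,\ldots\}}$. In the half-line TASEP started from $\eta$,
particles are injected at site $1$ with rate $1/2$ whenever it is empty.
Let $J_t$ be the number injected up to time $t$. On $\Z$, start from the
occupation numbers $\eta(x)$ at $x$ and $1-\eta(x)$ at $-x$, for $x\geq1$.
At the origin place one particle whose jump rate is $1/2$ at all times.
All other particles have rate one. Let $K_t$ be the number of jumps from $-1$
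to $0$ up to time $t$.

\begin{theorem}
\label{factor}
For every $\eta$, every $t>0$ and every $n\geq1$,
\begin{equation}
 \P[K_t\geq n]=\P[J_t\geq n]^2 .
\end{equation}
\end{theorem}

\pf
If $\eta$ has fewer than $n$ holes, both sides vanish. Otherwise number the
holes $1,2,\ldots$ from right to left, beginning with the $n$th hole to the
right of the origin. On $\Z$, number the particles from left to right,
beginning with the $n$th particle to the left of the origin. The slow
particle has number $n+1$, and the $n$th jump from $-1$ to $0$ exchanges
particle $1$ with hole $1$.

Let the cell $(i,j)$ stand for the exchange of hole $i$ with particle $j$.
This exchange is needed exactly when the particle starts to the left of the
hole. It occurs an exponential time, with the rate of the particle, after
$(i+1,j)$ and $(i,j+1)$ are completed. The needed cells contain the
$n\times n$ square, and column $n+1$ has length $n$. By the symmetry of the
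initial condition, column $n+1+k$ is as long as row $n+k$ for $k\geq1$.
Thus the cells form $\widehat Y$ for a symmetric $Y$ with $\ell=n$, and
$\P[K_t\geq n]=\P[\max\widehat G\leq t]$.

On the half line, give the initial particles the numbers $n+1,n+2,\ldots$
from the left. Give the number $i$ to the particle whose injection removes
hole $i$, and represent this injection by $(i,i)$. It waits only for
$(i,i+1)$ and has rate $1/2$. The events needed for the $n$th injection form
the set $S$ of the same $Y$, so $\P[J_t\geq n]=\P[\max G^{\rm h}\leq t]$.
Both maxima are attained at border cells, and Proposition \ref{two} applies.
\qed

\medskip
For $\eta\equiv0$, the full-space model is the standard last passage
description of the Bernoulli density $1/2$ on the negative sites \cite{PS}.
The half-space model is then governed by the Laguerre orthogonal ensemble
\cite{BR2001}, and one recovers the critical law ${\cal F}_1^2$.

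\medskip
We turn to scaling limits. For exponential weights of rate one, there is a
coupling in which, almost surely,
\begin{equation}
\label{airy}
 \frac{G(i,j)-2(i+j)}{2^{4/3}n^{1/3}}-\bigl(\A(x)-x^2\bigr)\to0,
 \qquad x=\frac{j-i}{2^{5/3}n^{2/3}},
\end{equation}
uniformly over $i,j=n+O(n^{2/3})$ as $n\to\infty$ \cite[Theorem 1.7]{DV}.
For a measurable $f:\R\to[-\infty,\infty)$, the symmetric decreasing
rearrangement is
\begin{equation}
 f^*(x)=\sup\bigl\{a\in\R:\ |\{f>a\}|>2|x|\bigr\},
\end{equation}
where $|\cdot|$ is Lebesgue measure and $\sup\emptyset=-\infty$. By
(\ref{var}), the following theorem with $f(x)=h_0(x)-x^2$ compares the KPZ
fixed points started from $h_0(x)$ and from $f^*(x)+x^2$.

\begin{theorem}
\label{FK}
(i) For every measurable $f:\R\to[-\infty,\infty)$ and every $r\in\R$,
\begin{equation}
\label{FKeq}
 \P\bigl[\sup(\A+f)\leq r\bigr]\leq\P\bigl[\sup(\A+f^*)\leq r\bigr].
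\end{equation}
(ii) Let $f$ be real valued and continuous, with $f(x)\leq C-cx^2$ for some
$C,c>0$. Then equality holds for all $r$ if and only if $f$ is a translate
of $f^*$.
\end{theorem}

\pf
Define $f^+$ by placing the larger of $f(x)$ and $f(-x)$ at $x>0$ and the
smaller at $-x$. Suppose first that $f=-\infty$ outside a finite set.
Apply (\ref{m1}) in case (a) to the cells $(n-k,n+k)$ of
$Y=\{i+j\leq2n\}$. The centering and the parabola in (\ref{airy}) are even,
and $\A(x)$ has no atoms. In the limit we obtain (\ref{FKeq}) with $f^+$ in
place of $f^*$. Since $\A$ is stationary and reflection invariant, the same
holds for a mirror at any point, with either side receiving the larger values.

Let the finite set lie in $\delta\Z$, and list the lattice points as
$0,\delta,-\delta,2\delta,-2\delta,\ldots$. The mirror at $\delta/2$, with the
larger values on the left, sorts the entries in places $(1,2),(3,4),\ldots$
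of the list. The mirror at $0$, with the larger values on the right, sorts
those in places $(2,3),(4,5),\ldots$. Every exchange reduces the finite number
of inversions. After finitely many steps the values are nonincreasing along
the list. Hence (\ref{FKeq}) holds with this {\em lattice rearrangement} in
place of $f^*$.

For general $f$, take finitely many points $x_i$ and levels $a_i<f^*(x_i)$.
Choose $b$ so large that $E_i=\{f>a_i\}\cap[-b,b]$ satisfies $|E_i|>2|x_i|$
for all $i$. Let $f_\delta(k\delta)$ be the largest $a_i$ such that $E_i$
meets $[k\delta,(k+1)\delta)$, or $-\infty$ if there is none. Then
$f_\delta\geq a_i$ at no fewer than $|E_i|/\delta$ lattice points. For small
$\delta$, the lattice rearrangement of $f_\delta$ is therefore at least $a_i$
at a lattice point nearest to $x_i$. On the other hand, $\max(\A+f_\delta)$
exceeds $\sup(\A+f)$ by at most the oscillation of $\A$ over distances
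$\delta$ in $[-b-1,b+1]$. Letting $\delta\to0$ and using the continuity of
$\A$, we get
\begin{equation}
 \P\bigl[\sup(\A+f)\leq r\bigr]\leq\P\bigl[\max_i\,(\A(x_i)+a_i)\leq r\bigr].
\end{equation}
Let the $(x_i,a_i)$ exhaust a countable dense subset of
$\{(x,a):a<f^*(x)\}$. This proves (i).

In (ii), sufficiency follows from stationarity. For necessity, suppose first
that for each $a$ the function $z\mapsto f(a+z)-f(a-z)$ does not change sign
on $z>0$. The set of $a$ for which it is nonnegative and the set for which it
is nonpositive are closed and cover $\R$. Since $f\to-\infty$ at infinity,
the first contains all very negative $a$ and the second all large $a$. They
thus share a point $a_0$, about which $f$ is symmetric. No $a>a_0$ lies in the
first set, because that would give $f(z+2a-2a_0)\geq f(z)$ for all large $z$.
So $f$ is nonincreasing on $[a_0,\infty)$, and is a translate of $f^*$.

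If $f$ is not a translate of $f^*$, we may therefore translate it so that
$f(x)-f(-x)$ and $f(y)-f(-y)$ have strictly opposite signs for some $0<x<y$.
Let $O$ be the event that
\begin{gather}
 \sup(\A+f^+)<r,\qquad \A(z)<\A(-z)\ \text{ for all } z\in[x,y],\notag\\
 \A(-z)+f^+(z)>r\ \text{ for } z=x\text{ and } z=y.
\end{gather}
Restrict $f$ to a finite symmetric set containing $x$ and $y$, and use the
coupling (\ref{airy}). On $O$, for large $n$, the first condition in
(\ref{gap}) holds, and the cells corresponding to $x$ and $y$ lie in $I$ and
have opposite $\e$. Moreover $m_v<M_u$ on all edges joining the border cells
between them, so they belong to one cluster by Lemma \ref{cluster}. Thus the
lower limit of (\ref{gap}) is at least $\P[O]$. Letting the finite set
increase to a dense set, we find
\begin{equation}
 \P\bigl[\sup(\A+f^+)\leq r\bigr]-\P\bigl[\sup(\A+f)\leq r\bigr]\geq\P[O].
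\end{equation}
Since $(f^+)^*=f^*$, by (i) it suffices to show that $\P[O]>0$ for large $r$.

The bound on $f$ makes $\sup(\A+f^+)$ finite almost surely. Fix $r'$ such that
$\A\leq r'-f^+$ everywhere with positive probability. On this event the second
curve of the stationary Airy line ensemble lies strictly below $r'-f^+$.
Condition on that curve and on $\A$ outside $[-y-1,y+1]$. By the Brownian
Gibbs property \cite{CH}, $\A$ on this interval is a Brownian bridge plus a
parabola, conditioned to stay above the second curve. It therefore charges
every uniform neighborhood of any continuous path that has the given
endpoints and lies strictly above that curve. Choose such a path below
$r-f^+$, equal to $r'-f^+$ on $[x,y]$ and to $r-f^+-\zeta$ on $[-y,-x]$.
Here $\zeta>0$ is smaller than $f^+(z)-f^+(-z)$ for $z=x,y$. For large $r$,
this path and all nearby paths satisfy the conditions of $O$. \qed

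\begin{corollary}
(i) For a measurable set $E$ with $0<|E|<\infty$,
\begin{equation}
 \P[\A\leq r\text{ on }E]\leq\P\bigl[\A\leq r\text{ on }[0,|E|]\bigr].
\end{equation}
(ii) If $|\{x: x^2-h_0(x)<a\}|\geq2\sqrt a$ for all $a>0$, then
\begin{equation}
 \P\bigl[\h[h_0]\leq r\bigr]\leq{\cal F}_1(2^{2/3}r).
\end{equation}
\end{corollary}

\noindent
For (i), take $f=0$ on $E$ and $f=-\infty$ elsewhere. In (ii) we have
$f^*(x)\geq-x^2$, and $\h[0]$ has the distribution function
${\cal F}_1(2^{2/3}r)$ \cite{J2003,CQR}. So the flat profile is the slowest in
a class defined only by the sizes of level sets.

\medskip
The same mechanism works at positive temperature. Let $Z_\phi$ solve the
stochastic heat equation $\partial_tZ=\frac12\partial_x^2Z+Z\xi$, where $\xi$
is space-time white noise, with deterministic initial data $\phi\geq0$. Then
$\log Z_\phi$ solves the KPZ equation. Let $p_t$ be the heat kernel, and let
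$R(x)$ be the solution at time $t$ from a delta mass at the origin, divided
by $p_t(x)$. The process $R$ is stationary \cite{ACQ}, positive, continuous
in $L^1$, and has mean one. By linearity and time reversal,
\begin{equation}
 Z_\phi(t,0)\law\int\phi(x)p_t(x)R(x)\,\d x .
\end{equation}
For inverse gamma weights with $\theta=\sqrt{8n/t}$, the weak noise limit
\cite{AKQ,CSZ} gives
\begin{equation}
\label{weak}
 \frac{Z(n-k,n+k)}{\E Z(n-k,n+k)}\to R(x),\qquad k=x\sqrt{n/(2t)}+O(1),
\end{equation}
in the sense of finite-dimensional distributions.

\begin{theorem}
\label{SHE}
Fix $t>0$, and suppose that $\psi=\phi p_t$ has a finite positive integral.
Put $\tilde\phi=\psi^*/p_t$. Then, for every convex function $\Phi$ on
$(0,\infty)$,
\begin{equation}
\label{cx}
 \E\,\Phi\bigl(Z_\phi(t,0)\bigr)\leq\E\,\Phi\bigl(Z_{\tilde\phi}(t,0)\bigr).
\end{equation}
In particular $\E\log Z_\phi(t,0)\geq\E\log Z_{\tilde\phi}(t,0)$. More
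generally, (\ref{cx}) holds for $\tilde\phi=\chi/p_t$ whenever
$\chi=\chi^*\geq0$, $\int\chi=\int\psi$, and
$\int_{-a}^a\psi^*\leq\int_{-a}^a\chi$ for all $a>0$.
\end{theorem}

\pf
The two solutions have the same mean, so it suffices to treat
$\Phi(y)=(c-y)_+$. The functional $\Gamma(\psi)=\E\,\Phi(\int\psi R)$ is then
convex and $1$-Lipschitz on the nonnegative functions in $L^1$.

This $\Phi$ is bounded and continuous on $[0,\infty)$, and the normalization
in (\ref{weak}) is even in $k$. Hence (\ref{m2}) in case (c) passes to the
limit. It says that, for finitely many coefficients $c_x\geq0$, sorting about
the origin does not decrease $\E\,\Phi(\sum_x c_xR(x))$. By stationarity and
reflection invariance this holds for every mirror. As in the previous proof,
it then holds for the lattice rearrangement on $\delta\Z$.

Let $\psi$ be a compactly supported step function on a dyadic grid, and let
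$\delta$ be the mesh of a finer dyadic grid. Replacing $R(x)$ by
$R(\delta\lfloor x/\delta\rfloor)$ changes $\Gamma(\psi)$ by at most
\begin{equation}
 \|\psi\|_1\sup_{|x|\leq\delta}\E|R(x)-R(0)|.
\end{equation}
The same bound applies to the step function $\psi_\delta$ given by the lattice
rearrangement of the values of $\psi$. Each level set of $\psi_\delta$ is a
translate, by at most $\delta$, of the corresponding level set of $\psi^*$.
Hence $\|\psi_\delta-\psi^*\|_1\leq2\delta\|\psi\|_\infty$. Letting
$\delta\to0$ gives $\Gamma(\psi)\leq\Gamma(\psi^*)$. This extends to all
nonnegative $\psi\in L^1$, since rearrangement is a contraction in $L^1$.

For the last statement, let ${\cal R}$ be the set of nonnegative functions
whose rearrangement is $\chi$. We have just shown that
$\Gamma\leq\Gamma(\chi)$ on ${\cal R}$, and so also on its closed convex hull.
For bounded $g\geq0$, the standard rearrangement relations
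\cite[Chapter 2]{BeSh} give
\begin{equation}
 \int g\psi\leq\int g^*\psi^*\leq\int g^*\chi
 =\sup_{\chi'\in{\cal R}}\int g\chi' .
\end{equation}
Since $\int\psi=\int\chi$, the inequality between the outer terms holds for
bounded $g$ of any sign. By the Hahn--Banach theorem, $\psi$ belongs to that
hull. \qed

\medskip
It remains to take the limit of the factorization. For $x\geq0$ put
$m=n-\lfloor2^{5/3}n^{2/3}x\rfloor$ and
\begin{equation}
 {\cal H}^{(n)}(x)=\frac{G^{\rm h}(m,n)-2(m+n)}{2^{4/3}n^{1/3}} .
\end{equation}
Its limit ${\cal H}$ is the critical half-space Airy process
\cite{SI,BBCS}, taken with its parabolic decay. The distribution function of
${\cal H}(0)$ is ${\cal F}_1$. Let $B$ be a Brownian motion independent of
$\A$, with $\E B(x)^2=2x$.

\begin{theorem}
\label{fold}
Let ${\cal H}_1$ and ${\cal H}_2$ be independent copies of ${\cal H}$. The
process $\max({\cal H}_1(x),{\cal H}_2(x))$, $x\geq0$, has the same
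finite-dimensional distributions as
\begin{equation}
\label{folded}
 \max\Bigl(\A(-x)-x^2,\ \sup_{y\geq x}\bigl(\A(y)-y^2+B(y)-B(x)\bigr)\Bigr).
\end{equation}
\end{theorem}

\pf
Use Proposition \ref{two} with $Y$ the $n\times n$ square. Write $w_k$ for the
weights in the added column, which have mean $2$ and variance $4$. Then
$\widehat G(n,m)=G(n,m)$ and
\begin{equation}
\label{lastcol}
 \widehat G(m,n+1)-2(m+n)
 =2+\max_{i\leq m}\Bigl(G(i,n)-2(i+n)+\sum_{k=i}^m(w_k-2)\Bigr).
\end{equation}
By (\ref{airy}) and Donsker's theorem, the rescaled left hand side of
(\ref{twoeq}) converges to (\ref{folded}), provided that the indices with
$n-i\geq bn^{2/3}$ can be neglected as $b\to\infty$.

To check this, add the boundary weights of the stationary model \cite{BCS}.
They can be chosen so that the resulting passage times $G^{\rm st}\geq G$ have
independent exponential increments $G^{\rm st}(i,n)-G^{\rm st}(i-1,n)$ of mean
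$2+n^{-1/3}$. By \cite{BCS}, the variables $n^{-1/3}(G^{\rm st}(n,n)-4n)$ are
then tight. Now $G(i,n)+\sum_{k=i+1}^nw_k$ is at most $G^{\rm st}(n,n)$ plus a
random walk of $n-i$ steps, each of mean $-n^{-1/3}$ and bounded variance.
Apply Kolmogorov's inequality on dyadic blocks. With probability $1-O(1/b)$,
the walk stays below $-bn^{1/3}/2$ for all $n-i\geq bn^{2/3}$. The remaining
terms in (\ref{lastcol}) are bounded by $\max_kw_k$ and
$|\sum_{k>m}(w_k-2)|$, which are $O(n^{1/3})$ in probability. So these indices
can be neglected.

The joint distribution functions of ${\cal H}^{(n)}$ therefore converge to the
square roots of those of (\ref{folded}) at all continuity points. \qed

\medskip
In summary, reflection about the point of observation gives two kinds of
relations between KPZ systems with general deterministic initial conditions.
Exchanging clusters between the two sides yields a comparison of TASEP
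currents, and rearrangement inequalities for the one-point laws of the KPZ
fixed point and the KPZ equation. Superposing the two sides shows that a
symmetric TASEP with one particle of rate $1/2$ at its center has, at each
fixed time, the current of the slower of two independent critical half-line
systems. Both arguments rely on Proposition \ref{RSK}, and we do not know
whether they have analogues for the partially asymmetric exclusion process.

\end{document}
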